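\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\Topt}{T_{\mathrm{opt}}}

\title{On the Essential Parenthesisations of Matrix Chains\\[4pt]
\large One Reassociation Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a product of $n\ge3$ matrices, where a multiplication with dimensions $p,q,r$ costs $pqr$.
A parenthesisation is essential if forbidding it can raise the optimal cost by an arbitrarily large factor.
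The main theorem of L\'opez, Karlsson and Bientinesi identifies the essential parenthesisations as the fans, which multiply outwards from one position in the chain.
Their proof excludes the others through Chandra's approximation theorem.
In this article, we exclude them by a single application of the associative law.
We also give short, self-contained proofs that (a)~every parenthesisation is uniquely optimal on infinitely many instances, as those authors showed using a theorem of Chin, and (b)~the cheapest fan is within a factor $2-1/(n-1)$ of optimal, which sharpens their factor~$2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This article concerns the matrix chain multiplication problem (MCP) in its standard cost model.

\begin{problem}[MCP]
An \emph{instance} is a sequence $\bk=(k_0,\dots,k_n)$ of positive integers with $n\ge3$.
It describes a chain $M_1M_2\cdots M_n$ in which $M_i$ has $k_{i-1}$ rows and $k_i$ columns.
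Each product of a $p\times q$ and a $q\times r$ matrix is charged $pqr$.
The task is to find an \emph{optimal} parenthesisation, that is, one of least total cost.
\end{problem}

\citet{lopez} asked what is lost when a parenthesisation is forbidden.
They showed that every parenthesisation is \emph{useful}: on some instances it is the only optimal one.
Their main result is that the \emph{essential} parenthesisations, those for which the relative loss is unbounded, are exactly the fans.

The substantial half of that result says that a parenthesisation other than a fan is not essential.
Their proof obtains it from a global comparison between a fan and an optimal parenthesisation.
It introduces an auxiliary sum over cyclically ordered indices, maps the terms of this sum to terms of the optimal cost, bounds the multiplicity of the map by cases, and then compares the sum with the cost of the fan.

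We replace these steps by a local observation.
Fix a position $h$ of smallest dimension.
A parenthesisation that is not a fan has two adjacent multiplications of which exactly one involves $h$.
Reassociate them.
Neither new multiplication costs more than the old one that avoided $h$, so the total cost is less than doubled.
Thus a cheap substitute is always available.

Section~\ref{sec:essential} proves the main theorem in this way, using only Section~\ref{sec:prelim}.
The two sections around it treat the companion theorems of \citet{lopez}.
Section~\ref{sec:useful} proves usefulness by one direct estimate.
Section~\ref{sec:approx} repeats the reassociation to bound the loss when everything except the fans is forbidden at once.
No earlier result on the MCP is used in any proof.

\section{Related Work}\label{sec:related}

Exact algorithms for the MCP go back to the cubic-time dynamic program of \citet{godbole}.
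\citet{hu82,hu84} reduced the time to $O(n\log n)$ by viewing parenthesisations as triangulations of a polygon with weighted vertices.
In that picture, a reassociation exchanges the two diagonals of a quadrilateral.
Comparing the two resulting costs is a standard tool; see, for example, \citet{le}.

On the side of approximation, \citet{chandra} proved that the fan at a smallest dimension costs less than twice the optimum.
\citet{chin} gave a condition that forces a multiplication into every optimal parenthesisation and derived a more accurate algorithm, whose factor \citet{hu81} determined to be about $1.155$.

The closest work is that of \citet{lopez}, whose definitions and notation we adopt.
Theorems~\ref{thm:useful} and~\ref{thm:main} below are their Theorems~1 and~3.
They prove the first by repeated use of Chin's condition, and the second through the comparison described above, which is their exposition of Chandra's proof.
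Their later work on generalised chains also compares costs term by term \citep{lopez25}.
We keep two of their ideas: ranking the dimensions by the time at which they are eliminated (Theorem~\ref{thm:useful}), and the instances with one small dimension (Lemma~\ref{lem:fans}).

The move in Lemma~\ref{lem:exchange} is classical in the study of rotation distance.
There it is used to turn any triangulation into a fan by raising the degree of one vertex \citep{stt}; see also \citet{culik}.
Our contribution is its use, with the accompanying cost estimate, to bound the loss from forbidding parenthesisations.

\section{Preliminaries}\label{sec:prelim}

For $0\le a<b<c\le n$, we record the multiplication of $M_{a+1}\cdots M_b$ by $M_{b+1}\cdots M_c$ as the \emph{triplet} $\tau=\{a,b,c\}$.
Its cost is $\phi(\tau)=k_ak_bk_c$.
It \emph{eliminates} the index $b$, which occurs in no later multiplication.
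A parenthesisation $\cA$ is identified with its set of $n-1$ triplets, and its cost is
\[
  T(\cA)=\sum_{\tau\in\cA}\phi(\tau).
\]
The dependence on $\bk$ is left implicit.
Two triplets of $\cA$ are \emph{adjacent} if the result of one is an operand of the other.
This makes $\cA$ a tree.

Let $\cS_n$ be the set of all parenthesisations and let $\Topt$ be their least cost.
The \emph{penalty} and the \emph{maximum penalty} of removing a proper subset $\cQ\subset\cS_n$ are
\[
  P(\cQ,\bk)=\frac{\min_{\cB\in\cS_n\setminus\cQ}T(\cB)}{\Topt}-1,
  \qquad
  P(\cQ)=\sup_{\bk}P(\cQ,\bk).
\]

For $0\le h\le n$, the \emph{fan} $\cE_n^h$ is the parenthesisation
\[
  \bigl(M_1(\cdots(M_{h-1}M_h)\cdots)\bigr)\,
  \bigl((\cdots(M_{h+1}M_{h+2})\cdots)M_n\bigr),
\]
with one factor absent if $h\in\{0,n\}$.
We write $\cE_n=\{\cE_n^0,\dots,\cE_n^n\}$.
The main theorem needs only the following description of the fans.

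\begin{lemma}\label{lem:char}
All triplets of $\cA$ contain $h$ if and only if $\cA=\cE_n^h$.
\end{lemma}
\begin{proof}
By inspection, all triplets of $\cE_n^h$ contain $h$.
Conversely, suppose that all triplets of $\cA$ do.
If $0<h<n$, the last one is $\{0,h,n\}$, so $M_1\cdots M_h$ and $M_{h+1}\cdots M_n$ are computed separately.
If $h\in\{0,n\}$, only one of these parts is present.
Every product formed in the first part must end with $M_h$, and every product formed in the second must begin with $M_{h+1}$.
This determines $\cE_n^h$.
\end{proof}

\section{Every parenthesisation is useful}\label{sec:useful}

\begin{definition}[Useful parenthesisation]
A parenthesisation is \emph{uniquely optimal} on an instance if all others cost strictly more.
It is \emph{useful} if this happens on at least one instance.
\end{definition}

When the dimensions are nearly equal, the cost is governed by how often each index occurs.
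We perturb the dimensions on widely separated scales, so that the first departure from a prescribed parenthesisation costs more than can be recovered later.

\begin{theorem}\label{thm:useful}
For each $\cA\in\cS_n$, there are infinitely many instances on which $\cA$ is uniquely optimal.
\end{theorem}
\begin{proof}
List the triplets of $\cA$ in an order of execution $\tau_1,\dots,\tau_{n-1}$, and let $b_j$ be the index eliminated by $\tau_j$.
For an integer $q>7n$, put
\[
  k_0=k_n=1,\qquad k_{b_j}=1+q^{-j}\quad(1\le j\le n-1).
\]
Multiplying all dimensions by $q^{n-1}$ preserves cost ratios and gives a different integer instance for each $q$.
We may therefore work with these rational values.

Let $\cB\ne\cA$, and let $j$ be least with $\tau_j\notin\cB$.
Both parenthesisations can start with $\tau_1,\dots,\tau_{j-1}$, after which each has $s=n-j$ multiplications left.
Put $\delta=q^{-j}$.
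In the remaining chain, $k_{b_j}=1+\delta$ and all other dimensions lie in $[1,1+\delta/q]$.

In $\cB$, the two operands of $\tau_j$ enter two different multiplications, both of which contain $b_j$.
Hence the remaining cost of $\cB$ is at least $s+2\delta$.
In $\cA$, only one remaining multiplication contains $b_j$.
Since $(1+x)^3\le1+7x$ on $[0,1]$ and $s+\delta\le n$, the remaining cost of $\cA$ is at most
\[
  (s+\delta)(1+\delta/q)^3\le s+\delta+7n\delta/q<s+2\delta.\qedhere
\]
\end{proof}

\section{Only the fans are essential}\label{sec:essential}

\begin{definition}[Essential parenthesisation]
A parenthesisation $\cA$ is \emph{essential} if, for every $r>0$, infinitely many instances $\bk$ satisfy $P(\{\cA\},\bk)>r$.
\end{definition}

We start with the fans.
It is enough to find instances on which every competitor contains one expensive multiplication.

\begin{lemma}\label{lem:fans}
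Every fan is essential.
\end{lemma}
\begin{proof}
Let $k_h=1$ and let all other dimensions equal $\alpha$.
Then $\cE_n^h$ costs $(n-1)\alpha^2$.
By Lemma~\ref{lem:char}, any other parenthesisation has a triplet without $h$ and so costs at least $\alpha^3$.
Thus $P(\{\cE_n^h\},\bk)\ge\alpha/(n-1)-1$, which exceeds any given $r$ for all large integers $\alpha$.
\end{proof}

For the converse, we apply the associative law at a place where the triplets that contain $h$ meet those that do not.

\begin{lemma}\label{lem:exchange}
If $\cA\ne\cE_n^h$, then another parenthesisation $\cB$ can be obtained from $\cA$ by replacing two triplets $\sigma\ni h$ and $\tau\not\ni h$ with two new triplets, each made of $h$ and two indices of $\tau$.
\end{lemma}
\begin{proof}
Every index occurs in some triplet of $\cA$, and by Lemma~\ref{lem:char} some triplet avoids $h$.
As a tree is connected, there are adjacent triplets $\sigma\ni h$ and $\tau\not\ni h$.
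Together they multiply three consecutive partial products $X,Y,Z$, delimited by indices $a<b<c<d$, in one of two ways:
\[
  (XY)Z:\ \{a,b,c\},\ \{a,c,d\};
  \qquad\qquad
  X(YZ):\ \{b,c,d\},\ \{a,b,d\}.
\]
Let $\cB$ use the other way.
The new triplets are subsets of $\{a,b,c,d\}=\tau\cup\{h\}$ different from $\tau$, so they have the stated form.
\end{proof}

Taking for $h$ the position of a smallest dimension now gives the main theorem.

\begin{theorem}\label{thm:main}
A parenthesisation is essential if and only if it belongs to $\cE_n$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:fans} gives one direction.
Let $\cA\notin\cE_n$ and let $\bk$ be any instance.
If $\cA$ is not optimal, then $P(\{\cA\},\bk)=0$.
Otherwise, apply Lemma~\ref{lem:exchange} with $k_h=\min_ik_i$.
Each new triplet costs at most $\phi(\tau)$, so
\[
  T(\cB)\le T(\cA)-\phi(\sigma)+\phi(\tau)<2T(\cA)=2\Topt.
\]
Hence $P(\{\cA\},\bk)<1$ on every instance, and $\cA$ is not essential.
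\end{proof}

\section{Approximation by fans}\label{sec:approx}

Theorem~2 of \citet{lopez} states that $P(\cS_n\setminus\cE_n)<1$, so that all non-essential parenthesisations can be removed together.
We prove this with an explicit gap.
The idea is to price each triplet without $h$ so that it pays for the two triplets that replace it.
Let $w(\tau)$ be the product of the two largest of the three dimensions of $\tau$, so that $\phi(\tau)=w(\tau)\min_{i\in\tau}k_i$.

\begin{lemma}\label{lem:price}
For every instance, every index $h$ and every $\cA\in\cS_n$,
\[
  T(\cE_n^h)\le U(\cA):=
  \sum_{\tau\in\cA,\ h\in\tau}\phi(\tau)
  +\sum_{\tau\in\cA,\ h\notin\tau}2k_hw(\tau).
\]
\end{lemma}
\begin{proof}
If $\cA\ne\cE_n^h$, the replacement in Lemma~\ref{lem:exchange} takes $\phi(\sigma)+2k_hw(\tau)$ away from $U$ and adds at most $2k_hw(\tau)$.
Hence the minimum of $U$ over the finite set $\cS_n$ is attained at $\cE_n^h$, where $U=T$.
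\end{proof}

If $k_h$ is a smallest dimension, then $k_hw(\tau)\le\phi(\tau)$ for all $\tau$, and we recover Chandra's bound $T(\cE_n^h)<2\Topt$.
To stay uniformly below $2$, we try one fan for each multiplication of an optimal parenthesisation.

\begin{theorem}\label{thm:penalty}
For every $n\ge3$, we have $P(\cS_n\setminus\cE_n)\le1-\frac1{n-1}$.
\end{theorem}
\begin{proof}
Fix an instance and an optimal $\cA$.
Let $F$ be the cost of the cheapest fan and put $W=\sum_{\tau\in\cA}w(\tau)$.
Given $\tau\in\cA$, choose $h\in\tau$ with $k_h$ least.
In $U(\cA)$, every triplet $\rho$ contributes at most $2k_hw(\rho)$, and $\tau$ contributes only $\phi(\tau)=k_hw(\tau)$.
Lemma~\ref{lem:price} therefore gives $F\le k_h(2W-w(\tau))$, that is,
\[
  \phi(\tau)\ge F\,g\bigl(w(\tau)/W\bigr),
  \qquad\text{where } g(x)=\frac{x}{2-x}.
\]
The $n-1$ numbers $w(\tau)/W$ sum to $1$, and $g$ is convex on $[0,1]$.
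Summing over $\tau$ yields
\[
  \Topt\ge F\,(n-1)\,g\Bigl(\frac1{n-1}\Bigr)=\frac{F}{2-1/(n-1)}.\qedhere
\]
\end{proof}

In particular, Algorithm~1 of \citet{lopez}, which finds a cheapest fan in linear time, has approximation factor at most $2-1/(n-1)$.

We close with three remarks on the constants.
They use the following formula, which is read off from the definition of a fan:
\begin{equation}\label{eq:fan}
  T(\cE_n^h)=k_h\sum_{\{i,i'\}\not\ni h}k_ik_{i'},
\end{equation}
where $\{i,i'\}$ ranges over the pairs $\{0,1\},\dots,\{n-1,n\},\{n,0\}$.

\begin{remark}[The gap has the right order]
Let $j=\lfloor(n+1)/3\rfloor$, let $k_1=k_4=\dots=k_{3j-2}=\alpha>1$, and let all other dimensions be $1$.
Eliminating the large dimensions first gives $\Topt\le j\alpha+n$.
Exactly $2j$ pairs have product $\alpha$, and an index $h$ with $k_h=1$ lies in at most one of them.
By \eqref{eq:fan}, its fan costs at least $(2j-1)\alpha$.
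A fan with $k_h=\alpha$ costs at least $(n-1)\alpha\ge(2j-1)\alpha$.
Letting $\alpha\to\infty$ gives $P(\cS_n\setminus\cE_n)\ge1-1/j$.
Hence $P(\cS_n\setminus\cE_n)=1-\Theta(1/n)$.
\end{remark}

\begin{remark}[Why several fans are needed]
\citet{lopez} deduce $P(\cS_n\setminus\cE_n)<1$ by taking the supremum in Chandra's strict inequality.
That step only gives $P(\cS_n\setminus\cE_n)\le1$, which suffices for their main theorem.
The fan at the smallest dimension cannot give more.
Indeed, let $k_1=\alpha^2$ and $k_n=\alpha-1$, and let all other dimensions be $\alpha$.
As $\alpha\to\infty$ with $n$ fixed, $T(\cE_n^n)=(2+o(1))\alpha^4$, whereas starting with $M_1M_2$ costs $(1+o(1))\alpha^4$ in total.
Theorem~\ref{thm:penalty} shows that their strict inequality is nevertheless true.
\end{remark}

\begin{remark}[The factor $1.143$]
Separately from their three theorems, \citet[Lemma~6]{lopez} state an approximation factor below $1.143$ for their Algorithm~3.
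We do not reprove this, because it fails on long chains.
That algorithm removes indices satisfying
\[
  \frac1{k_i}+\frac1{\min_\ell k_\ell}<\frac1{k_{i-1}}+\frac1{k_{i+1}},
\]
with neighbours taken cyclically, and then uses a cheapest fan on what remains.
Take $n=3j$ and $\bk=(1,3,3,1,3,3,\dots,1,3,3,1)$.
No index satisfies the inequality, so a fan is returned.
The products of all $n+1$ pairs sum to $15j+1$.
By \eqref{eq:fan}, every fan costs at least $\min\{15j-5,\,3(15j-11)\}=15j-5$.
However, each of the $j$ blocks of three matrices can be reduced to a $1\times1$ matrix at cost $12$, so $\Topt\le13j-1$.
For $j=28$, the ratio is at least $415/363>1.143$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The classification of the essential parenthesisations needs no approximation theorem.
On every instance, a parenthesisation that is not a fan is one reassociation away from another of less than twice its cost.
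The same move, repeated, recovers Chandra's bound and places the cheapest fan within a factor $2-1/(n-1)$ of optimal.
Usefulness follows independently from a perturbation of equal dimensions.
We have not determined the exact maximum penalty of keeping only the fans; it lies between $1-1/\lfloor(n+1)/3\rfloor$ and $1-1/(n-1)$.

\end{document}
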